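# Limits of Aggregation Weight Optimization for Decentralized Federated Learning over Non-Reciprocal Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhai, Yuan, Wang and Li optimize the aggregation weights of decentralized federated learning (DFL) over unreliable links, assuming that the two directions of a link fail together. We determine how much weight optimization can achieve when they do not. We keep their update and constant learning rate, with smooth losses, gradient variance $\alpha^2$ and data heterogeneity $\beta^2$. On a fixed network of $M$ devices, as the number of rounds grows, the best worst-case error of the devices' models has the leading term of stochastic gradient descent with variance $(\alpha^2+\kappa\beta^2)/M$. We find the optimal $\kappa$ for two classes of weights.

For symmetric weights, even if re-optimized before every round, the optimum is the inverse algebraic connectivity of an explicit electrical network. Closed-form weights attain it, whereas the spectrally optimal weights can make $\kappa$ larger by a factor $\Omega(M)$.

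For arbitrary time-invariant rules in which each device chooses nonnegative weights after seeing which messages arrived, the optimum on the worst network is $\kappa=\Theta(q\sqrt M+q^2M)$. Here the two directions fail independently with probability $q\le1/2$. Hence, at a fixed loss rate, no such rule guarantees a speedup that grows without bound in $M$.

## I. Introduction

In DFL, each device alternates between a stochastic gradient step and a weighted aggregation of the models of its neighbors. Its main theoretical attraction is linear speedup: with doubly stochastic mixing, the leading error term depends on the variance $\alpha^2/M$ and not on the network [2]. The aggregation weights then affect only lower-order terms, and are usually chosen to maximize a spectral gap [3].

Zhai et al. [1] carry out this program for links that fail at random. They derive a convergence bound and give a distributed algorithm for minimizing the second-largest eigenvalue modulus $\rho(\overline{\mathbf W})$ of the mean mixing matrix. They assume that device $i$ hears device $j$ exactly when $j$ hears $i$, and regard this as no restriction. However, noise and interference act separately at the two receivers. A message lost in only one direction moves the average of the models.

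This drift is well known. Fagnani and Zampieri [4] analyze it for two compensation rules in average consensus, and Frasca and Hendrickx [5] give general upper bounds. Two works are closest to ours.

- Morral, Bianchi and Fort [6] prove a central limit theorem in which a *given* mixing law, doubly stochastic only in the mean, contributes an extra asymptotic covariance.
- Ye, Liang and Li [7] bound the non-convex error under one-way losses. They obtain an $O(1/\sqrt{MT})$ rate after $T$ rounds, with network-dependent constants, and choose weights by a spectral criterion.

Jakovetić, Xavier and Moura [8] also optimize a consensus rate over asymmetric links. For reliable links, the limitations of the spectral gap as a criterion are studied in [9], [10]. Algorithms with extra per-neighbor state can be asymptotically network independent for strongly convex losses [11]. To our knowledge, no earlier work determines the smallest learning error attainable by choosing the weights under one-way losses.

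In this paper, we solve this design problem asymptotically for the update of [1].

1. Among all symmetric policies, the optimal weight of a link is proportional to its reliability divided by the probability that its two directions disagree (Theorem 1). For independent directions this is $w_{ij}\propto1/(1-p_{ij})$.
2. Among all time-invariant nonnegative rules that react to the currently received messages, the optimal effective variance on the worst network is
$$\frac{\alpha^2}{M}+\Theta\Big(\frac q{\sqrt M}+q^2\Big)\beta^2$$
for independent losses of probability $q\le 1/2$ (Theorems 2 and 3). The upper bound is attained by a rule that discards some correctly received models.
3. On an explicit network, every minimizer of the objective of [1] loses the linear speedup, while equal weights retain it (Proposition 3).

Section II gives the model, and Section III reduces the learning error to a drift coefficient. Section IV optimizes this coefficient. Section V compares the designs, and Section VI concludes.

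*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathbf 1_{\mathcal C}$ is the indicator vector of a set $\mathcal C$, and $\mathbf g(\mathcal C)=\sum_{i\in\mathcal C}g_i$. We write $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^{\mathrm T}/M$. The algebraic connectivity of a weighted graph is the second-smallest eigenvalue of its Laplacian.

## II. System Model

The devices are the vertices of a connected undirected graph, with $M\ge2$. They minimize $f=\frac1M\sum_if_i$, where $f_i(\mathbf x)=\mathbb E F(\mathbf x,\xi_i)$. Let $s^{(t)}_{ij}=1$ if device $i$ receives the model of its neighbor $j$ in round $t$, and $s^{(t)}_{ij}=0$ otherwise. Starting from $\mathbf x_i^{(0)}=\mathbf 0$, the update of [1] is
$$\mathbf x_i^{(t+1)}=\mathbf x_i^{(t)}+\sum_{j\sim i}w_{ij}^{(t)}s_{ij}^{(t)}\big(\mathbf x_j^{(t)}-\mathbf x_i^{(t)}\big)-\lambda\nabla F\big(\mathbf x_i^{(t)},\xi_i^{(t)}\big),\tag{1}$$
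with a constant learning rate $\lambda>0$. Define the random Laplacian $\widehat{\mathbf L}^{(t)}$ by
$$\big(\widehat{\mathbf L}^{(t)}\mathbf u\big)_i=\sum_{j\sim i}w_{ij}^{(t)}s_{ij}^{(t)}(u_i-u_j).$$
We write $\mathbb E_t$ for expectation given everything that precedes the link states and samples of round $t$.

We consider two classes of weights.

- *Symmetric policies.* The weights $w^{(t)}_{ij}=w^{(t)}_{ji}$ are bounded real random variables chosen before round $t$. They may depend on the whole past and on the loss functions. This covers every weight matrix feasible in [1], as well as re-optimization by a central entity.
- *Receiver rules.* Each $w^{(t)}_{ij}\ge0$ is a fixed function of the set of neighbors that $i$ hears in round $t$. The function does not depend on $t$ or on the loss functions. Neither symmetry nor unbiasedness is required. This covers asymmetric weights and renormalization over the received models.

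No device holds the average model, so we measure the error at the devices:
$$\mathcal E_T=\frac1{MT}\sum_{t=0}^{T-1}\sum_{i=1}^M\mathbb E\big\|\nabla f(\mathbf x_i^{(t)})\big\|^2 .$$

## III. Convergence Analysis

Fix $\omega,\Delta,\alpha,\beta>0$. The following assumptions hold throughout.

**Assumption 1** (Links). The pairs $(s^{(t)}_{ij},s^{(t)}_{ji})$ are independent across links and i.i.d. across rounds. Both entries have mean $p_{ij}=p_{ji}>0$, and they differ with probability $\delta_{ij}>0$.

**Assumption 2** (Smoothness). Each $\nabla f_i$ is $\omega$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$.

**Assumption 3** (Bounded variance). The samples are independent across devices and rounds, and independent of the links. Stochastic gradients are unbiased with variance at most $\alpha^2$. Moreover, $\frac1M\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\beta^2$ for all $\mathbf x$.

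The link model of [1] is the boundary case $\delta_{ij}=0$. If the two directions are independent, then $\delta_{ij}=2p_{ij}(1-p_{ij})$.

The *worst-case error* is the supremum of $\mathcal E_T$ over all problems, of any dimension, that satisfy Assumptions 2 and 3. Let $\mathcal E_T^{\rm sym}$ and $\mathcal E_T^{\rm rec}$ be its infima over $\lambda$ and over the two classes of weights. Both $\lambda$ and the weights may be tuned to the network, to $T$, and to $\omega,\Delta,\alpha,\beta$. Put
$$R_T(\kappa)=\sqrt{\frac{2\omega\Delta(\alpha^2+\kappa\beta^2)}{MT}}.$$

For a receiver rule, write $\mathbf L=\mathbb E\widehat{\mathbf L}$ and $\overline w_{ij}=\mathbb E[w_{ij}s_{ij}]$. Call the rule *regular* if $\mathbf 1^{\mathrm T}\mathbf L=\mathbf 0$ and the links with $\overline w_{ij}+\overline w_{ji}>0$ connect all devices. In that case
$$2\mathbf u^{\mathrm T}\mathbf L\mathbf u=\sum_{i,j}\overline w_{ij}(u_i-u_j)^2,$$
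so $\mathbf L$ is a bijection of $\mathbf 1^\perp$. The *drift coefficient* of a regular rule is
$$\kappa=\max_{\mathbf L\mathbf u\ne\mathbf 0}\frac{\mathbb E(\mathbf 1^{\mathrm T}\widehat{\mathbf L}\mathbf u)^2}{\|\mathbf L\mathbf u\|^2}.\tag{2}$$
It plays the role of the extra covariance in [6]. It does not change when all weights are scaled, so smaller weights do not reduce it.

The next two propositions are proved in Appendices A and B.

**Proposition 1.** *Fix a regular rule with drift coefficient $\kappa$. Take $\lambda=2\Delta/(TR_T(\kappa))$ and multiply all weights by $\eta=\lambda^{1/3}$. As $T\to\infty$, the worst-case error is at most $(1+O(T^{-1/12}))R_T(\kappa)$.*

**Proposition 2.** *Let $0<\epsilon\le1/10$ and $T\ge1/\epsilon$. Consider weights from either class, and any $\lambda$, with worst-case error $\mathcal E\le\epsilon^2\min\{\beta^2,\omega\Delta\}$. Suppose that a fixed unit vector $\boldsymbol\pi$ always satisfies $\boldsymbol\pi^{\mathrm T}\mathbb E_t\widehat{\mathbf L}^{(t)}=\mathbf 0$.*

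*(a) We have $\|\boldsymbol\Pi\boldsymbol\pi\|^2\le4\mathcal E/\beta^2$.*

*(b) Suppose also that a fixed unit vector $\mathbf v\perp\mathbf 1$ and a number $\kappa\ge0$ always satisfy*
$$M\,\mathbb E_t\big(\boldsymbol\pi^{\mathrm T}\widehat{\mathbf L}^{(t)}\mathbf u\big)^2\ge\kappa\big(\mathbf v^{\mathrm T}\mathbb E_t[\widehat{\mathbf L}^{(t)}]\mathbf u\big)^2\quad\text{for all }\mathbf u.\tag{3}$$
*Then $\mathcal E\ge(1-6\epsilon)R_T(\kappa)$.*

**Remark 1.** A regular rule satisfies (3) with $\boldsymbol\pi=\mathbf 1/\sqrt M$ and its own drift coefficient. Indeed, the numerator of (2) is a positive semidefinite quadratic form in $\mathbf L\mathbf u\in\mathbf 1^\perp$, and we may take $\mathbf v$ to be its top eigenvector. Hence, with the best scaling and learning rate, the rule has worst-case error $(1+o(1))R_T(\kappa)$.

## IV. Limits of Weight Optimization

### A. Symmetric Policies

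Give each link the conductance $c_{ij}=p_{ij}^2/\delta_{ij}$. Let $\mathbf L_c$ be the resulting Laplacian and $\mu$ its algebraic connectivity.

**Theorem 1.** *On every fixed network, as $T\to\infty$,*
$$\mathcal E_T^{\rm sym}=(1+o(1))R_T(1/\mu).$$
*This is attained by the static weights $w_{ij}=\eta\,p_{ij}/\delta_{ij}$, with $\eta$ as in Proposition 1.*

*Proof.* For symmetric weights and a vector $\mathbf u$, define the currents $J_{ij}=w_{ij}p_{ij}(u_i-u_j)$. Summing over links,
$$\mathbf 1^{\mathrm T}\widehat{\mathbf L}\mathbf u=\sum_{\{i,j\}}w_{ij}(s_{ij}-s_{ji})(u_i-u_j).$$
The terms are conditionally independent and centered. Therefore $\mathbf 1^{\mathrm T}\mathbb E_t\widehat{\mathbf L}=\mathbf 0$ and
$$\mathbb E_t(\mathbf 1^{\mathrm T}\widehat{\mathbf L}\mathbf u)^2=\sum_{\{i,j\}}J_{ij}^2/c_{ij}.\tag{4}$$
Let $\mathbf v$ be a unit eigenvector of $\mathbf L_c$ for $\mu$. By the Cauchy–Schwarz inequality,
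$$\big(\mathbf v^{\mathrm T}\mathbb E_t[\widehat{\mathbf L}]\mathbf u\big)^2=\Big(\sum_{\{i,j\}}J_{ij}(v_i-v_j)\Big)^2\le\mu\sum_{\{i,j\}}J_{ij}^2/c_{ij}.$$
Thus (3) holds with $\boldsymbol\pi=\mathbf 1/\sqrt M$ and $\kappa=1/\mu$, and the same $\mathbf v$ works for all weights. Proposition 2 gives
$$\mathcal E_T^{\rm sym}\ge\min\{\epsilon^2\beta^2,\ \epsilon^2\omega\Delta,\ (1-6\epsilon)R_T(1/\mu)\}.$$
Letting $T\to\infty$ and then $\epsilon\to0$ proves the lower bound.

The weights $p_{ij}/\delta_{ij}$ form a regular rule with $\mathbf L=\mathbf L_c$. For them, (4) equals $\mathbf u^{\mathrm T}\mathbf L_c\mathbf u$, so (2) equals $1/\mu$. Proposition 1 gives the upper bound. ∎

**Remark 2.** The right side of (4) is the energy of a flow with divergence $\mathbf L\mathbf u$. The proof is the dual form of Thomson's principle [12], by which the electrical flow has the least energy. Apart from the common factor $\eta$, each optimal weight depends only on its own link, so no iterative optimization is needed.

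### B. Receiver Rules

Let $\kappa^*$ be the infimum of (2) over the regular rules of a network. We first show that biased rules and rules tuned to the horizon cannot beat $\kappa^*$.

**Theorem 2.** *On every fixed network, $\mathcal E_T^{\rm rec}=(1+o(1))R_T(\kappa^*)$ as $T\to\infty$.*

*Proof.* The upper bound follows by applying Proposition 1 to regular rules whose coefficients approach $\kappa^*$.

For the lower bound, let $\epsilon$ and $T$ be as in Proposition 2. Take any receiver rule and learning rate with worst-case error
$$\mathcal E\le\epsilon^2\min\{\beta^2/(8M),\ \omega\Delta\}.$$
Since $\mathbf L\mathbf 1=\mathbf 0$, there is a unit vector $\boldsymbol\pi$ with $\boldsymbol\pi^{\mathrm T}\mathbf L=\mathbf 0$. Choose its sign so that $r=\boldsymbol\pi^{\mathrm T}\mathbf 1/\sqrt M\ge0$. Proposition 2(a) gives
$$\|\sqrt M\boldsymbol\pi-\mathbf 1\|^2=2M(1-r)\le2M(1-r^2)=2M\|\boldsymbol\Pi\boldsymbol\pi\|^2\le\epsilon^2 .$$
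Hence the diagonal matrix $\mathbf B$ with diagonal $\sqrt M\boldsymbol\pi$ satisfies $\mathbf B\succeq(1-\epsilon)\mathbf I$.

The matrix $\mathbf B\widehat{\mathbf L}$ is the Laplacian of a receiver rule, and $\mathbf 1^{\mathrm T}\mathbf B\mathbf L=\mathbf 0$. We claim that some unit vector $\mathbf v_0\perp\mathbf 1$ satisfies
$$M\,\mathbb E(\boldsymbol\pi^{\mathrm T}\widehat{\mathbf L}\mathbf u)^2\ge\kappa^*(\mathbf v_0^{\mathrm T}\mathbf B\mathbf L\mathbf u)^2\quad\text{for all }\mathbf u.$$
If the new rule is regular, this is Remark 1. Otherwise its mean graph is disconnected, and a vector $\mathbf v_0$ that is constant on the components makes the right side zero.

Choose the scalar $c$ so that $\widetilde{\mathbf v}=\mathbf B(\mathbf v_0-c\mathbf 1)$ is orthogonal to $\mathbf 1$. Then $\widetilde{\mathbf v}^{\mathrm T}\mathbf L=\mathbf v_0^{\mathrm T}\mathbf B\mathbf L$ and $\|\widetilde{\mathbf v}\|\ge1-\epsilon$. So the original rule satisfies (3) with $\mathbf v=\widetilde{\mathbf v}/\|\widetilde{\mathbf v}\|$ and $\kappa=(1-\epsilon)^2\kappa^*$. By Proposition 2(b),
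$$\mathcal E_T^{\rm rec}\ge\min\{\epsilon^2\beta^2/(8M),\ \epsilon^2\omega\Delta,\ (1-7\epsilon)R_T(\kappa^*)\}.$$
Let $T\to\infty$ and then $\epsilon\to0$. ∎

Our main result determines the worst case of $\kappa^*$, uniformly in the network size and the loss rate.

**Theorem 3.** *Suppose that the two directions of every link are independent. Let $M\ge2$ and $0<q\le1/2$.*

*(a) If the links with $p_{ij}\ge1-q$ contain a spanning tree, then*
$$\kappa^*\le72\,(q\sqrt M+q^2M).$$
*If this tree has maximum degree $d$, then also $\kappa^*\le(1-q)^{-d}-1$.*

*(b) There is a tree of depth at most two on $M$ devices, with all $p_{ij}=1-q$, for which*
$$\kappa^*\ge(q\sqrt M+q^2M)/1200 .$$

We prove the two parts in the next two subsections, writing $p=1-q$ and $z=q\sqrt M$. The rows of $\widehat{\mathbf L}$ are now independent, so every regular rule satisfies
$$\mathbb E(\mathbf 1^{\mathrm T}\widehat{\mathbf L}\mathbf u)^2=\sum_i\operatorname{Var}\big((\widehat{\mathbf L}\mathbf u)_i\big).\tag{5}$$

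### C. A Gated Rule

Large currents may enter and leave a device while almost cancelling. Losing one of them destroys the cancellation. We therefore let a device aggregate only when all its important links succeed. These links are selected by a variant of the heavy–light decomposition [13].

*Proof of Theorem 3(a).* Root the tree anywhere. Let $\mathcal T_i$ be the subtree of $i$, and $n_i$ its size. Put $k=\lceil\min\{\sqrt M,1/q\}\rceil$.

Call a child $j$ of $i$ *light* if $n_j\le n_i/(k+1)$. Let $\mathcal L_i$ be the set of light children of $i$, and $\mathcal H_i$ the set of its other tree neighbors. At most $k$ children are not light, so $|\mathcal H_i|\le k+1$. Define
$$h_i=\prod_{j\in\mathcal H_i}\frac{s_{ij}}{p_{ij}},\qquad w_{ij}=\begin{cases}h_i,&j\in\mathcal H_i,\\ h_i/p_{ij},&j\in\mathcal L_i,\\0,&\text{otherwise.}\end{cases}$$
Then $\overline w_{ij}=1$ in both directions of each tree link. The rule is regular, and $\mathbf L$ is the Laplacian of the tree. Also $\mathbb Eh_i=1$ and $\mathbb Eh_i^2\le\Gamma:=p^{-(k+1)}$.

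Let $\mathbf g=\mathbf L\mathbf u$. For a child $j$ of $i$, summing over $\mathcal T_j$ gives $u_j-u_i=\mathbf g(\mathcal T_j)$. Consequently,
$$(\widehat{\mathbf L}\mathbf u)_i=h_i\Big[g_i-\sum_{j\in\mathcal L_i}\Big(\frac{s_{ij}}{p_{ij}}-1\Big)\mathbf g(\mathcal T_j)\Big].$$
The two factors are independent, so (5) gives
$$\mathbb E(\mathbf 1^{\mathrm T}\widehat{\mathbf L}\mathbf u)^2\le(\Gamma-1)\|\mathbf g\|^2+\frac{\Gamma q}{p}\sum_{j\text{ light}}\mathbf g(\mathcal T_j)^2.\tag{6}$$

We have $\mathbf g(\mathcal T_j)^2\le n_j\sum_{l\in\mathcal T_j}g_l^2$. The light subtrees that contain a given device have sizes at most $M/(k+1)$, $M/(k+1)^2$, and so on. Hence the last sum in (6) is at most $(M/k)\|\mathbf g\|^2$.

Since $k+1\le1/q+2$ and $q\le1/2$, we have $\Gamma\le16$. It follows that
$$\Gamma-1\le\Gamma q(k+1)\le16q(\sqrt M+2)\le40z,\qquad\frac{\Gamma qM}{pk}\le32\max\{z,z^2\}.$$
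Thus $\kappa\le72(z+z^2)$. For the degree bound, declare no child light. Then (6) holds with $\Gamma=p^{-d}$ and an empty sum. ∎

### D. A Network That Defeats Every Rule

The hard network has so many important links at one device that they rarely all succeed. When $z$ is large, their importance decays geometrically, so that no cutoff between important and unimportant links works well.

*Proof of Theorem 3(b).* Let $d=\lfloor\sqrt{M-1}\rfloor$, so that $d\ge\sqrt M/2$. Take a hub $o$ and disjoint stars $\mathcal C_1,\dots,\mathcal C_d$, and join the center $j$ of each $\mathcal C_j$ to $o$. The sizes $m_1\ge\dots\ge m_d\ge1$ sum to $M-1$ and will be chosen below. Fix a regular rule with coefficient $\kappa$.

*Step 1: the hub's normalized weights must nearly agree.* The columns of $\mathbf L$ sum to zero. Therefore the row vector $\mathbf 1_{\mathcal C_j}^{\mathrm T}\mathbf L$ has entry $\overline w_{oj}$ at $j$, entry $-\overline w_{jo}$ at $o$, and zeros elsewhere. Since $\mathbf L\mathbf 1=\mathbf 0$, we get $\overline w_{oj}=\overline w_{jo}$, and this number is positive by regularity. For $\mathbf g=\mathbf L\mathbf u$, it follows that
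$$\mathbf g(\mathcal C_j)=\overline w_{oj}(u_j-u_o).$$

Put $b_j=w_{oj}s_{oj}/\overline w_{oj}$. Then $\mathbb Eb_j=1$, and $b_j=0$ whenever $s_{oj}=0$. The hub's row is $(\widehat{\mathbf L}\mathbf u)_o=-\sum_jb_j\mathbf g(\mathcal C_j)$. By (2) and (5),
$$\operatorname{Var}\Big(\sum_jb_j\,\mathbf g(\mathcal C_j)\Big)\le\kappa\|\mathbf g\|^2\quad\text{for all }\mathbf g\perp\mathbf 1 .$$
The choices $\mathbf g=\mathbf 1_{\mathcal C_1}/m_1-\mathbf 1_{\mathcal C_j}/m_j$ and $\mathbf g=\mathbf 1_{\mathcal C_1}/m_1-\mathbf 1_{\{o\}}$ yield
$$\mathbb E(b_1-b_j)^2\le2\kappa/m_j,\qquad\mathbb E(b_1-1)^2\le2\kappa.\tag{7}$$

*Step 2: condition on the first failure.* Let $A_j$ be the event that $j$ is the smallest index with $s_{oj}=0$. It has probability $qp^{j-1}$. Let $A$ be the event that the hub hears all its neighbors, which has probability $P=p^d$. Since $b_j=0$ on $A_j$ and $\mathbb Eb_1=1$,
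$$1-P=\sum_{j=1}^d\mathbb E\big[(b_1-b_j)1_{A_j}\big]+\mathbb E\big[(b_1-1)(1_A-P)\big].$$
The Cauchy–Schwarz inequality and (7) give
$$1-P\le\sqrt{2\kappa}\,\Big(\Sigma+\sqrt{P(1-P)}\Big),\qquad\Sigma=\sum_{j=1}^d\sqrt{\frac{qp^{j-1}}{m_j}}.\tag{8}$$
Note that $P\le e^{-qd}\le e^{-z/2}$.

*Step 3: choose the sizes.* If $z\le2$, take all $m_j\ge d$, which is possible because $d^2\le M-1$. Then $\Sigma\le\sqrt{1-P}$ by the Cauchy–Schwarz inequality. Hence (8) gives
$$\kappa\ge\frac{1-P}8\ge\frac z{32}\ge\frac{z+z^2}{96}.$$

If $z>2$, then $M>16$. Start with
$$m_j=\Big\lceil\frac{qM}4\,p^{(j-1)/2}\Big\rceil .$$
Since $1-\sqrt p\ge q/2$, these sizes sum to at most $\sqrt M+M/2\le M-1$. Add the remaining devices to $\mathcal C_1$. Using $1-p^{1/4}\ge q/4$, we obtain
$$\Sigma\le\frac2{\sqrt M}\sum_{j\ge1}p^{(j-1)/4}\le\frac8z,\qquad\sqrt P\le e^{-z/4}\le\frac2z,\qquad1-P\ge\frac12 .$$
Now (8) gives $\kappa\ge z^2/800\ge(z+z^2)/1200$. In both cases the sizes do not depend on the rule. ∎

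## V. Comparison of Designs

### A. Worst-Case Networks

Suppose that every link loses each direction independently with probability $q\le1/2$. All conductances then equal $(1-q)/(2q)$. By Fiedler [14], a connected unweighted graph has algebraic connectivity at least $4\sin^2(\pi/2M)$, with equality for the path. Theorems 1–3 give the following optimal values of $\kappa$.

| Weights | Path | Worst network |
|---|---|---|
| Symmetric policies | $\Theta(qM^2)$ | $\Theta(qM^2)$ |
| Receiver rules | $O(q)$ | $\Theta(q\sqrt M+q^2M)$ |

In the experiments of [1], devices lie in the plane and reliability decreases with distance. A Euclidean minimum spanning tree of distinct points has maximum degree at most six. If its links lose each direction independently with probability at most $1/2$, the gated rule has $\kappa=O(1)$ and retains the linear speedup.

### B. Spectrally Optimal Weights

The design problem of [1] minimizes $\rho(\overline{\mathbf W})$, where $\overline{\mathbf W}=\mathbf I-\mathbf L$. The minimum is over static symmetric weights $w_{ij}\ge0$ with $\sum_{j\sim i}w_{ij}\le1$.

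**Proposition 3.** *For every odd $M\ge7$, there is a network with independent directions and all $p_{ij}=1/2$ on which equal weights have $\kappa\le2$, while every minimizer of $\rho(\overline{\mathbf W})$ has $\kappa\ge(M-3)/72$.*

*Proof.* Write $M=2n+3$. Take adjacent devices $a$ and $b$, a set $\mathcal A$ of $n$ further neighbors of $a$, and a disjoint set $\mathcal B$ of $n$ further neighbors of $b$. Add a hub $o$ adjacent to all devices.

The graph contains a spanning star, whose algebraic connectivity is $1$, and all $c_{ij}=1/2$. So equal weights have $\kappa=1/\mu\le2$.

Let $\mathbf L_w=2\mathbf L$ be the Laplacian of feasible weights. Its eigenvalues lie in $[0,2]$, so minimizing $\rho(\overline{\mathbf W})$ means maximizing its algebraic connectivity.

We first show that the maximum is at least $3/(4n)$. Put weight $1/2$ on $\{a,b\}$, weight $1/(2n)$ on every link meeting $\mathcal A\cup\mathcal B$, and zero elsewhere. The space $\mathbf 1^\perp$ splits into three orthogonal invariant subspaces.

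- Vectors supported on $\mathcal A\cup\mathcal B$ with zero sum on each set have eigenvalue $1/n$.
- Vectors with values $x,-x,y,-y,0$ on $\mathcal A,\mathcal B,a,b,o$ have energy $x^2+(x-y)^2+2y^2\ge\frac32x^2+y^2$. Their squared norm is $2nx^2+2y^2$.
- Vectors $\mathbf u\perp\mathbf 1$ with values $x,x,y,y,y'$ have energy $(x-y)^2+(x-y')^2\ge\frac12\|\mathbf u-x\mathbf 1\|^2\ge\frac12\|\mathbf u\|^2$.

In each case the Rayleigh quotient is at least $3/(4n)$.

Now take any optimal weights and solve $\mathbf L_w\mathbf u=\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal B}$. The bound just proved gives $\mathbf u^{\mathrm T}\mathbf L_w\mathbf u\le8n^2/3$. Put $J=w_{ab}(u_a-u_b)$. Summing the equation over $\mathcal A\cup\{a\}$ and over $\mathcal B\cup\{b\}$ shows that
$$\sum_iw_{io}|u_i-u_o|\ge2|n-J|.$$
Since $\sum_iw_{io}\le1$, the Cauchy–Schwarz inequality gives $4(n-J)^2\le8n^2/3$. Hence $J\ge n/6$.

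By (4), the numerator of (2) is at least $J^2/2$. The denominator is $n/2$. Therefore $\kappa\ge n/36$. ∎

## VI. Conclusions

We determined the limits of weight optimization for the DFL update of [1] over non-reciprocal links. The optimal symmetric weights have a closed form, and re-optimizing them during training does not improve the leading error term. Receiver rules can do much better. Under independent losses, however, their effective variance on the worst network remains of order at least $q^2\beta^2$, however many devices take part.

The matching rates are asymptotic in $T$ on a fixed network and assume a constant learning rate. The lower bounds do not cover asymmetric weights that depend on time or on past rounds, or algorithms with extra state such as [11].

## Appendix A: Proof of Proposition 1

Put $\sigma^2=(\alpha^2+\kappa\beta^2)/M$. Note that $\lambda=\eta^3=\Theta(T^{-1/2})$. Implied constants depend only on the network, the rule and $\omega,\Delta,\alpha,\beta$. The matrices $\widehat{\mathbf L}$ and $\mathbf L$ refer to the unscaled rule.

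Let $\bar{\mathbf x}_t$ be the average model, and put $a_t=\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2$ and $\bar a=\frac1T\sum_{t<T}a_t$. Let $\mathbf Z_t,\mathbf G_t,\mathbf U_t$ be the matrices with respective rows
$$\mathbf x_i^{(t)}-\bar{\mathbf x}_t,\qquad\nabla f_i(\bar{\mathbf x}_t)-\nabla f(\bar{\mathbf x}_t),\qquad\nabla f_i(\mathbf x_i^{(t)})-\nabla f_i(\bar{\mathbf x}_t).$$
The assumptions give
$$\|\mathbf G_t\|^2\le M\beta^2,\qquad\|\mathbf U_t\|\le\omega\|\mathbf Z_t\|,\qquad\|\mathbf G_{t+1}-\mathbf G_t\|\le\sqrt M\omega\|\bar{\mathbf x}_{t+1}-\bar{\mathbf x}_t\|.$$

Let $\boldsymbol\Xi_t$ be the matrix of gradient noises. Update (1) becomes
$$\begin{aligned}\mathbf Z_{t+1}&=(\mathbf I-\eta\mathbf L)\mathbf Z_t-\lambda\mathbf G_t-\lambda\boldsymbol\Pi\mathbf U_t-\mathbf N_t,\\ \bar{\mathbf x}_{t+1}&=\bar{\mathbf x}_t-\lambda\big(\nabla f(\bar{\mathbf x}_t)+\mathbf r_t\big)-\mathbf n_t,\end{aligned}$$
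where $\mathbf r_t=\mathbf U_t^{\mathrm T}\mathbf 1/M$ and
$$\mathbf N_t=\boldsymbol\Pi\big(\eta(\widehat{\mathbf L}^{(t)}-\mathbf L)\mathbf Z_t+\lambda\boldsymbol\Xi_t\big),\qquad\mathbf n_t=\big(\eta\widehat{\mathbf L}^{(t)}\mathbf Z_t+\lambda\boldsymbol\Xi_t\big)^{\mathrm T}\mathbf 1/M.$$
Both noise terms are conditionally centered, and $\mathbb E_t\|\mathbf N_t\|^2=O(\eta^2\|\mathbf Z_t\|^2+\lambda^2)$. Applying (2) to each column gives
$$\mathbb E_t\|\mathbf n_t\|^2\le\lambda^2\alpha^2/M+\kappa\|\eta\mathbf L\mathbf Z_t\|^2/M^2.\tag{9}$$

*Consensus error.* By regularity, there is $\gamma>0$ such that $\mathbf I-\eta\mathbf L$ has operator norm at most $1-3\gamma\eta$ on $\mathbf 1^\perp$ for small $\eta$. For large $T$, we have $\lambda\omega\le\gamma\eta$. The inequality $((1-c)x+y)^2\le(1-c)x^2+y^2/c$, with $c=2\gamma\eta$, then gives
$$\mathbb E\|\mathbf Z_{t+1}\|^2\le(1-\gamma\eta)\mathbb E\|\mathbf Z_t\|^2+O(\lambda^2/\eta).$$
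Since $\mathbf Z_0=\mathbf 0$, we get $\mathbb E\|\mathbf Z_t\|^2=O(\lambda^2/\eta^2)=O(\lambda\eta)$. Consequently,
$$\mathbb E\|\mathbf N_t\|^2+\mathbb E\|\mathbf n_t\|^2=O(\lambda^2),\qquad\mathbb E\|\mathbf G_{t+1}-\mathbf G_t\|^2=O(\lambda^2)(1+a_t).$$

*Drift.* Put $\mathbf Y_t=\eta\mathbf L\mathbf Z_t+\lambda\mathbf G_t$. Its columns lie in $\mathbf 1^\perp$, and
$$\mathbf Y_{t+1}=\big[(\mathbf I-\eta\mathbf L)\mathbf Y_t-\eta\mathbf L\mathbf N_t\big]+\lambda\big[\mathbf G_{t+1}-\mathbf G_t-\eta\mathbf L\mathbf U_t\big].$$
The first summand has second moment at most $(1-3\gamma\eta)\mathbb E\|\mathbf Y_t\|^2+O(\eta^2\lambda^2)$. The second has second moment $O(\lambda^4)(1+a_t)$. Young's inequality with parameter $\gamma\eta$ gives
$$\mathbb E\|\mathbf Y_{t+1}\|^2\le(1-\gamma\eta)\mathbb E\|\mathbf Y_t\|^2+O(\eta^2\lambda^2)(1+a_t).$$
Since $\|\mathbf Y_0\|^2=O(\lambda^2)$ and $1/T=O(\eta^6)$, summation yields
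$$\frac1T\sum_{t<T}\mathbb E\|\mathbf Y_t\|^2=O(\eta\lambda^2)(1+\bar a).$$
Substituting $\|\eta\mathbf L\mathbf Z_t\|^2\le(1+\sqrt\eta)\lambda^2M\beta^2+(1+\eta^{-1/2})\|\mathbf Y_t\|^2$ into (9), we obtain
$$\frac1T\sum_{t<T}\mathbb E\|\mathbf n_t\|^2\le\lambda^2\big(\sigma^2+O(\sqrt\eta)(1+\bar a)\big).\tag{10}$$

*Descent.* We have $\mathbb E\|\mathbf r_t\|^2=O(\lambda\eta)$, and hence $|\mathbb E\langle\nabla f(\bar{\mathbf x}_t),\mathbf r_t\rangle|\le\sqrt\eta\,a_t+O(\lambda\sqrt\eta)$. Smoothness gives
$$\mathbb Ef(\bar{\mathbf x}_{t+1})\le\mathbb Ef(\bar{\mathbf x}_t)-\lambda(1-O(\sqrt\eta))a_t+\frac\omega2\mathbb E\|\mathbf n_t\|^2+O(\lambda^2\sqrt\eta).$$
Telescoping and using (10),
$$(1-O(\sqrt\eta))\,\bar a\le\frac\Delta{\lambda T}+\frac{\lambda\omega\sigma^2}2+O(\lambda\sqrt\eta)=(1+O(\sqrt\eta))R_T(\kappa).$$
Finally, smoothness and the consensus bound give $\mathcal E_T\le(1+\sqrt\eta)\bar a+O(\lambda\sqrt\eta)$. Since $\sqrt\eta=O(T^{-1/12})$, the proof is complete. ∎

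## Appendix B: Proof of Proposition 2

We combine a coordinate of constant slope with a noisy quadratic coordinate. Instances of this kind are used for centralized stochastic gradient descent by Drori and Shamir [15].

*The instance.* Put $H=\lambda\omega T$ and $\zeta=\sqrt{\omega\Delta/(H+1/2)}$. For a unit vector $\mathbf v\perp\mathbf 1$, define
$$f_i(x,y)=\frac\omega2x^2+\sqrt M\beta v_ix-\zeta y+\frac\omega2\max\{y-\lambda\zeta T,0\}^2 .$$
Add independent, equally likely noises $\pm\alpha$ to the $x$-derivatives. Assumptions 2 and 3 hold, since $f(\mathbf 0)-\inf f=\zeta^2(H+1/2)/\omega=\Delta$.

Whatever the weights, every device has $y$-coordinate $\lambda\zeta t$ in round $t\le T$. With $\theta=1-\lambda\omega$, the vector $\mathbf u_t$ of $x$-coordinates satisfies
$$\mathbf u_{t+1}=\theta\mathbf u_t-\widehat{\mathbf L}^{(t)}\mathbf u_t-\lambda\big(\sqrt M\beta\mathbf v+\boldsymbol\xi_t\big).\tag{11}$$
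Put $e_t=\omega^2\mathbb E\|\mathbf u_t\|^2/M$ and $\bar e=\frac1T\sum_{t<T}e_t$. Then $\zeta^2+\bar e=\mathcal E_T\le\mathcal E$. The hypothesis on $\mathcal E$ therefore implies
$$H\ge\frac1{2\epsilon^2},\qquad\sqrt{\bar e}\le\epsilon\beta.$$

Among the last $\lceil\epsilon T\rceil$ indices below $T$, choose $\tau$ with $e_\tau\le\bar e/\epsilon$. Then $\tau\ge(1-2\epsilon)T$. For any sequence with $\nu_0=0$ and $\omega^2\nu_t^2\le e_t$,
$$\Big|\sum_{t<\tau}(\nu_{t+1}-\theta\nu_t)\Big|=\Big|\nu_\tau+\lambda\omega\sum_{t<\tau}\nu_t\Big|\le\frac{\sqrt{\bar e}}\omega\big(\epsilon^{-1/2}+H\big)\le\frac32\lambda T\sqrt{\bar e}.\tag{12}$$

*Part (a).* We may assume $\boldsymbol\Pi\boldsymbol\pi\ne\mathbf 0$. Use the instance with $\mathbf v=\boldsymbol\Pi\boldsymbol\pi/\|\boldsymbol\Pi\boldsymbol\pi\|$, and take $\nu_t=\boldsymbol\pi^{\mathrm T}\mathbb E\mathbf u_t/\sqrt M$. By (11),
$$\nu_{t+1}-\theta\nu_t=-\lambda\beta\|\boldsymbol\Pi\boldsymbol\pi\|.$$
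Since $\tau\ge0.8T$, inequality (12) gives $\beta\|\boldsymbol\Pi\boldsymbol\pi\|\le2\sqrt{\bar e}\le2\sqrt{\mathcal E}$.

*Part (b).* Use the instance with the vector $\mathbf v$ of (3), and put $\sigma^2=(\alpha^2+\kappa\beta^2)/M$. Define
$$\nu_t=\mathbf v^{\mathrm T}\mathbb E\mathbf u_t/\sqrt M,\qquad V_t=\operatorname{Var}(\boldsymbol\pi^{\mathrm T}\mathbf u_t)/M.$$
Taking expectations in (11) gives
$$\mathbf v^{\mathrm T}\mathbb E[\widehat{\mathbf L}^{(t)}\mathbf u_t]/\sqrt M=-(\lambda\beta+\nu_{t+1}-\theta\nu_t).$$
The variables $\boldsymbol\pi^{\mathrm T}\widehat{\mathbf L}^{(t)}\mathbf u_t$ and $\boldsymbol\pi^{\mathrm T}\boldsymbol\xi_t$ are conditionally independent and centered. By (3) and Jensen's inequality,
$$\begin{aligned}V_{t+1}-\theta^2V_t&\ge\frac{\lambda^2\alpha^2}M+\frac\kappa M(\lambda\beta+\nu_{t+1}-\theta\nu_t)^2\\&\ge\lambda^2\sigma^2+\frac{2\lambda\kappa\beta}M(\nu_{t+1}-\theta\nu_t).\end{aligned}$$

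Sum this over $t<\tau$. Since $1-\theta^2\le2\lambda\omega$ and $\omega^2V_t\le e_t$, the left side sums to at most
$$\frac{\bar e}{\omega^2}\Big(\frac1\epsilon+2H\Big)\le(1+\epsilon)\frac{2\lambda T\bar e}\omega.$$
By (12) and $\sqrt{\bar e}\le\epsilon\beta$, the right side sums to at least $(1-5\epsilon)\lambda^2\sigma^2T$. Hence $\bar e\ge(1-6\epsilon)\lambda\omega\sigma^2/2$.

The lower bound on $H$ also gives $\zeta^2\ge(1-\epsilon)\Delta/(\lambda T)$. Therefore
$$\mathcal E\ge(1-6\epsilon)\Big(\frac\Delta{\lambda T}+\frac{\lambda\omega\sigma^2}2\Big)\ge(1-6\epsilon)R_T(\kappa).\qquad∎$$

## References

[1] Z. Zhai, X. Yuan, X. Wang, and G. Y. Li, "Decentralized federated learning with distributed aggregation weight optimization," arXiv:2511.03284, 2025.

[2] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," in *Proc. NeurIPS*, 2017.

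[3] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, pp. 65–78, 2004.

[4] F. Fagnani and S. Zampieri, "Average consensus with packet drop communication," *SIAM J. Control Optim.*, vol. 48, 2009.

[5] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," arXiv:1111.4572.

[6] G. Morral, P. Bianchi, and G. Fort, "Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks," arXiv:1410.6956.

[7] H. Ye, L. Liang, and G. Y. Li, "Decentralized federated learning with unreliable communications," arXiv:2108.02397.

[8] D. Jakovetić, J. Xavier, and J. M. F. Moura, "Weight optimization for consensus algorithms with correlated switching topology," arXiv:0906.3736.

[9] S. Colla and J. M. Hendrickx, "On the optimal communication weights in distributed optimization algorithms," arXiv:2402.05705.

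[10] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154.

[11] A. Spiridonoff, A. Olshevsky, and I. C. Paschalidis, "Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions," *J. Mach. Learn. Res.*, vol. 21, 2020.

[12] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[13] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

[14] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Math. J.*, vol. 23, 1973.

[15] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *Proc. ICML*, 2020.
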